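# A dimension-free method for monotone equations whose Jacobian matrices have few outlying singular values

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone equations $F(x)=0$ in $\mathbb R^n$ whose Jacobian matrix may be singular at every point. Suppose that $F$ is $M$-Lipschitz and has a zero within distance $R$ of the starting point. Suppose also that, almost everywhere, its Jacobian matrix has at most $r$ singular values below $\mu$ and at most $r$ above $L$. The corresponding directions are unknown and may change from point to point. We give a deterministic method that finds $x$ with $\|F(x)\|\le\varepsilon\mu R$ using $(L/\mu)\,\mathrm{poly}(r,\log(M/(\mu\varepsilon)))$ evaluations of $F$. This number does not depend on $n$. No error bound is assumed, and the Jacobian matrix need not be symmetric or continuous. The main step is a similar bound for nonexpansive maps that have a fixed point and contract in all but $r$ directions at almost every point.

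**Keywords:** monotone equations; singular Jacobian matrices; regularized Newton method; nonexpansive maps; global complexity

**Mathematics Subject Classification:** 47H05, 65H10, 65Y20, 90C25

## 1. Introduction

Our problem is the system of equations

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Convex minimization is the case $F=\nabla f$. Problem (1.1) also contains convex–concave saddle point problems and, with $F=I-T$, fixed point problems for nonexpansive (1-Lipschitz) maps $T$. Norms are Euclidean, $F'$ is the Jacobian matrix, and $\sigma_k$ is the $k$-th largest singular value. We start at the origin and assume that some solution $x^*$ satisfies $\|x^*\|\le R$.

When $F'$ is singular, the usual remedy is the regularized Newton direction

$$d_k=-(F'(x_k)+\mu_kI)^{-1}F(x_k). \tag{1.2}$$

Li et al. [2] proved quadratic convergence of such a method for convex minimization, and Fan and Yuan [3] did so for monotone equations. Both results assume the local error bound

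$$\operatorname{dist}(x,F^{-1}(0))\le C\|F(x)\|. \tag{1.3}$$

The recent superlinear results of Lee and Wright [4] also rest on error bounds. Wang and Huang [1] asked how to minimize quickly a convex function whose Hessian matrix is singular everywhere. They proposed the direction

$$\bar d_k=-\nu\mu_k^2(F'(x_k)+\mu_kI)^{-2}F(x_k) \tag{1.4}$$

and proved that $\liminf\|F(x_k)\|=0$. The Hessian matrix of their test function has nullity one at every point. This suggests the question studied here: is a bound on the nullity enough to solve (1.1) quickly?

Without an error bound, two kinds of general results are available. Those of the first kind are independent of $n$ but polynomial in $1/\varepsilon$, where $\varepsilon$ is the relative accuracy. In high dimension, order $1/\varepsilon$ evaluations are necessary and sufficient for Lipschitz monotone equations [5] and for nonexpansive maps [6,7]. The bounds for Newton extragradient methods are also polynomial [8]. Results of the second kind come from cutting plane methods. They are logarithmic in $1/\varepsilon$ but at least linear in $n$ [9,10].

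For linear systems, it is classical that Krylov methods can overcome a few outlying eigenvalues [11,12]. The adaptive condensation method [13] and the recursive projection method [14] carry this idea to nonlinear systems. They identify a slow subspace and use fixed point iteration on its complement, but they provide no global complexity bound for singular problems. Kelner et al. [15] obtained global bounds for sums of convex functions acting on fixed orthogonal subspaces. Liu et al. [16] treated Lipschitz Hessian matrices with decaying spectra, with bounds polynomial in $1/\varepsilon$. Su et al. [17] treated gradient fields whose Hessian spectrum stays away from zero.

We assume a bound on the number of outlying singular values at each point, and nothing about their directions. The results are as follows.

* Let $T$ be nonexpansive with a fixed point of norm at most $R$, and let $T'$ have at most $r$ singular values above $1-\gamma$ almost everywhere. Then $\gamma^{-1}\mathrm{poly}(r,\log(1/(\gamma\varepsilon)))$ evaluations give $\|x-T(x)\|\le\varepsilon R$ (Theorem 3.1).
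* Let $F$ be monotone and $M$-Lipschitz, and let $F'$ have at most $r$ singular values below $\mu$ and at most $r$ above $L$ almost everywhere. Then $(L/\mu)\,\mathrm{poly}(r,\log(M/(\mu\varepsilon)))$ evaluations give $\|F(x)\|\le\varepsilon\mu R$ (Theorem 3.2).
* If instead $F'$ is Lipschitz, only the condition on small singular values is needed to get a polylogarithmic number of regularized Newton steps, with a fixed regularization parameter (Theorem 3.3).

We know of no earlier bound for general monotone equations or nonexpansive maps that is independent of $n$ and polylogarithmic in $1/\varepsilon$ under pointwise conditions that allow singularity. Our exponents and constants are large, so these are complexity theorems, and we make no claim about practical speed.

Like [13,14], our method builds a subspace one direction at a time. The difficulty is that every new location may have its own slow directions, and there is no objective function with which to compare locations. We therefore test each direction before accepting it. The test is a nonlinear power iteration for the matrix $\mu(F'+\mu I)^{-1}$, whose square appears in (1.4). It either finds a candidate twice as long, or proves inequalities that hold for all later accepted points of the same scale. These inequalities limit the number of directions accepted at each scale. The counting uses a determinant argument from the theory of greedy reduced bases [18], and a trace condition of the kind used to bound the dimension of attractors [19].

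Section 2 states the algorithm, and Section 3 proves the bounds. Section 4 gives examples, and Section 5 discusses limits and open questions.

## 2. The algorithm

We first treat a nonexpansive map $T$. Throughout, $r\ge1$ is an integer, $0<\gamma\le1$ and $0<\varepsilon\le1/2$. The problem parameters are known, and arithmetic is exact. Rescale so that $R=1/2$. Let $\Pi$ be the projection onto the unit ball, and put

$$S=\Pi\circ T,\qquad A=I-S.$$

Then $S$ is nonexpansive and $A$ is monotone. Set

$$m=\lceil32r\log_2(2r)\rceil,\quad \lambda=\frac{\gamma}{2^{15}m^2},\quad K=\Big\lceil\log_2\frac8\varepsilon\Big\rceil,\quad \zeta=\frac{\lambda\varepsilon^2}{8},\quad \eta=\frac{\lambda\zeta^2}{3000}. \tag{2.1}$$

For a subspace $V$, let $Q$ be the orthogonal projector onto $V^\perp$. For $c\in V^\perp$, we write $\mathrm{Solve}(V,c)$ for a point $x$ with

$$\|A(x)+\lambda(Qx-c)\|\le\zeta. \tag{2.2}$$

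This is a Tikhonov regularization that acts only on $V^\perp$.

**Algorithm 2.1**

**step 0:** Set $V=\{0\}$.

**step 1:** Set $c=0$, $q=\mathrm{Solve}(V,0)$ and $w=Qq$. If $\|w\|\le\varepsilon$, stop and return $q$.

**step 2:** For each of the two starting vectors $b_0=w$ and $b_0=-c$, compute

$$x_k=\mathrm{Solve}(V,b_k),\qquad b_{k+1}=2Qx_k,\qquad k=0,\dots,K-1. \tag{2.3}$$

As soon as some $x_k$ satisfies $\|Qx_k\|>2\|w\|$, replace $(c,q,w)$ by $(b_k,x_k,Qx_k)$ and restart step 2.

**step 3:** Replace $V$ by $V+\operatorname{span}\{w\}$ and go to step 1.

To solve (2.2) we use an *ellipsoid search on $V$ with radius $\varrho$*. This is the central cut ellipsoid method [20] in $V$, started from the ball of radius $2\varrho$ about the origin. A center $a$ with $\|a\|>2\varrho$ is cut with the normal $g=a$. Any other center is passed to a routine that either stops the search or returns a nonzero normal $g\in V$. The half $\{a':\langle g,a'-a\rangle\le0\}$ is kept.

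We allow each value of $T$ to have an error of norm at most $\eta$. We write $\tilde S$ for the projection of the computed value onto the unit ball.

**Algorithm 2.2: $\mathrm{Solve}(V,c)$**

Run an ellipsoid search on $V$ with radius $2$, using the following routine at the center $a$.

**step 1:** Starting from $y=0$, repeat $y\leftarrow(Q\tilde S(a+y)+\lambda c)/(1+\lambda)$ for $\lceil2\lambda^{-1}\ln(2/\eta)\rceil$ iterations.

**step 2:** Put $x=a+y$ and $g=(I-Q)(x-\tilde S(x))$. If $\|g\|\le\zeta/2$, stop and return $x$. Otherwise return the normal $g$.

For (1.1), we apply Algorithm 2.1 to the resolvent $T=(I+F/\mu)^{-1}$. Evaluating it will reduce to equations $\Psi(u)=0$, where $\Psi$ is $M'$-Lipschitz and

$$\langle\Psi(u)-\Psi(v),u-v\rangle\ge\|u-v\|^2. \tag{2.4}$$

Such a map is a bi-Lipschitz bijection of $\mathbb R^n$ [21]. The next algorithm approximates its zero $u^*$. It is needed only when $F'$ has singular values above $L$.

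**Algorithm 2.3**

**step 0:** Given $y$, $D_0\ge\|y-u^*\|$ and $0<\delta\le D_0$, set $W=\{0\}$, $D=D_0$, $B=2^{30}r^4$, $\alpha=1/(4B^2)$ and $\delta'=\delta/(2B)$.

**step 1:** Let $P$ be the orthogonal projector onto $W$. Run an ellipsoid search on $W$ with radius $5BM'D_0$ and normals $P\Psi(y+a)$, until $u=y+a$ satisfies $\|P\Psi(u)\|\le\delta'$. Put $g=(I-P)\Psi(u)$. If $\|g\|\le\delta$, stop and return $u$.

**step 2:** If $\|g\|>BD$, replace $W$ by $W+\operatorname{span}\{g\}$. Otherwise replace $y$ by $y-\alpha g$ and $D$ by $D\sqrt{1-\alpha/2}$. Go to step 1.

## 3. Convergence analysis

We use one assumption for fixed point problems and one for equations. Lipschitz maps are differentiable almost everywhere, so no further smoothness is required.

**Assumption 3.1.** The map $T:\mathbb R^n\to\mathbb R^n$ is nonexpansive and has a fixed point $x^*$ with $\|x^*\|\le R$. For almost every $x$, at most $r$ singular values of $T'(x)$ exceed $1-\gamma$.

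**Assumption 3.2.** The map $F:\mathbb R^n\to\mathbb R^n$ is monotone and $M$-Lipschitz, and has a zero $x^*$ with $\|x^*\|\le R$. For almost every $x$, the matrix $F'(x)$ has at most $r$ singular values below $\mu$ and at most $r$ above $L$, where $0<\mu\le L\le M$.

We say that a Lipschitz monotone map $G$ has *type $(r,\gamma)$* if, for almost every $x$, there is a subspace of codimension at most $r$ on which $\langle G'(x)v,v\rangle\ge\gamma\|v\|^2$.

Since $\Pi$ is nonexpansive, $\|S'(x)v\|\le\|T'(x)v\|$ wherever both derivatives exist. Under Assumption 3.1, the map $A$ therefore has type $(r,\gamma)$.

The first lemma turns this pointwise condition into a restriction on finite sets.

**Lemma 3.1.** *Let $G$ have type $(r,\gamma)$. Let $q_0,\dots,q_k$, with $k\ge2r$, satisfy*

$$\langle G(q_i),q_i-q_j\rangle\le t\quad\text{for all }i,j.$$

*Then the matrix $Y=[q_1-q_0,\dots,q_k-q_0]$ satisfies*

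$$\sigma_{2r}(Y)^2\le32k^2t/\gamma. \tag{3.1}$$

*Proof.* Let $\mathcal C$ be the convex hull of the points. For $x\in\mathcal C$, monotonicity gives $\langle G(x),q_i-x\rangle\le\langle G(q_i),q_i-x\rangle\le t$. Hence

$$\langle G(x),x'-x\rangle\le t\quad\text{for all }x,x'\in\mathcal C. \tag{3.2}$$

Put $\beta=\sigma_{2r}(Y)/(4k)$. We may assume that $\beta>0$. The simplex $\{\xi\in\mathbb R^k:\xi\ge0,\ \sum\xi_i\le1\}$ has inradius $1/(k+\sqrt k)\ge1/(2k)$. So $\mathcal C$ contains a $2r$-dimensional ball of radius $2\beta$. Let $z$ be its center, $E$ its direction space, and $P_E$ the orthogonal projector onto $E$. Taking $x=z+\beta v$ and $x'=z+2\beta v$ in (3.2), we obtain

$$\langle G(z+\beta v),v\rangle\le t/\beta\quad\text{for all unit vectors }v\in E. \tag{3.3}$$

Almost everywhere, the symmetric part of $G'$ is positive semidefinite and, by the Courant–Fischer theorem, has at most $r$ eigenvalues below $\gamma$. It therefore dominates $\gamma(I-P_0)$ for some orthogonal projector $P_0$ of rank at most $r$. Thus $\operatorname{tr}(P_EG')\ge r\gamma$ almost everywhere.

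This inequality is linear in $G'$, so every mollification $G_h$ of $G$ satisfies it at all points. The divergence theorem on the ball of radius $\beta$ in $z+E$ gives

$$r\gamma\le\frac{2r}{\beta}\max_{v\in E,\ \|v\|=1}\langle G_h(z+\beta v),v\rangle.$$

Let $G_h\to G$ uniformly and use (3.3). We get $\beta^2\le2t/\gamma$, which is (3.1). □

In Lemmas 3.2–3.5, Assumption 3.1 holds with $R=1/2$. A *round* of Algorithm 2.1 is one execution of steps 1–3. We write $(V_j,c_j,q_j,w_j)$ for the values of $(V,c,q,w)$ on entering step 3 in round $j$, and $Q_j$ for the projector onto $V_j^\perp$. Note that $q_i\in V_j$ for $i<j$, and that the vectors $w_j$ are mutually orthogonal.

**Lemma 3.2.** *Every point returned by $\mathrm{Solve}$ in Algorithm 2.1 has norm at most $2$. Throughout step 2,*

$$\varepsilon<\|w\|\le2,\qquad\|c\|\le2\|w\|,\qquad\|b_k\|\le4\|w\|. \tag{3.4}$$

*Each round calls $\mathrm{Solve}$ at most $1+2K^2$ times.*

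*Proof.* Initially $c=0$. If $\|c\|\le2\|w\|$, then $\|b_k\|\le4\|w\|$ until a restart. At a restart, $\|w\|$ more than doubles, so the inequality $\|c\|\le2\|w\|$ is preserved.

If $x=\mathrm{Solve}(V,b)$ and $\|b\|\le8$, then (2.2) gives

$$\|x\|\le\|(I+\lambda Q)x\|\le1+8\lambda+\zeta\le2.$$

The norm bounds follow by induction. Since $\|w\|$ stays in $(\varepsilon,2]$, step 2 is started at most $K$ times in a round. □

The next lemma is the key to the method. It shows that a completed step 2 constrains points that have not yet been computed.

**Lemma 3.3.** *Let $i<j$ and $\|w_i\|,\|w_j\|\le d$. Then*

$$|\langle w_i,q_j\rangle|\le43d^2, \tag{3.5}$$

*and*

$$\langle A(q_i),q_i-q_j\rangle\le60\lambda d^2,\qquad\langle A(q_j),q_j-q_i\rangle\le60\lambda d^2. \tag{3.6}$$

*Proof.* Since $d>\varepsilon$, we have $8\zeta\le\lambda d^2$. Consider any call $x=\mathrm{Solve}(V_i,b)$ in round $i$ with $\|b\|\le4d$ and $\|Q_ix\|\le2d$. By monotonicity, (2.2) and $\|x-q_j\|\le4$,

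$$0\le\langle A(x)-A(q_j),x-q_j\rangle\le\lambda\langle b-Q_ix,x-q_j\rangle-\lambda\langle c_j-w_j,x-q_j\rangle+8\zeta.$$

The vector $c_j-w_j$ lies in $V_j^\perp\subset V_i^\perp$ and has norm at most $3d$. Therefore

$$|\langle c_j-w_j,x-q_j\rangle|=|\langle c_j-w_j,Q_ix-w_j\rangle|\le9d^2.$$

Also, $\langle b-Q_ix,x\rangle=\langle b-Q_ix,Q_ix\rangle\le\|b\|^2/4\le4d^2$. Together these give

$$\langle Q_ix,q_j\rangle\ge\langle b,q_j\rangle-14d^2. \tag{3.7}$$

In the last execution of step 2 in round $i$, both sequences (2.3) were completed without a restart. So (3.7) applies to all their terms, and

$$\langle b_{k+1},q_j\rangle-28d^2\ge2\big(\langle b_k,q_j\rangle-28d^2\big).$$

Since $\langle b_K,q_j\rangle\le8d$ and $2^K\ge8/d$, it follows that $\langle b_0,q_j\rangle\le29d^2$. The two choices of $b_0$ give

$$\langle w_i,q_j\rangle\le29d^2,\qquad\langle c_i,q_j\rangle\ge-29d^2. \tag{3.8}$$

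Applying (3.7) to $(b,x)=(c_i,q_i)$ gives $\langle w_i,q_j\rangle\ge-43d^2$. This proves (3.5).

In every round, $\langle c-w,q\rangle=\langle c-w,w\rangle\le\|c\|^2/4\le\|w\|^2$. Hence, by (3.8),

$$\langle A(q_i),q_i-q_j\rangle\le\lambda d^2+\lambda\langle w_i-c_i,q_j\rangle+4\zeta\le60\lambda d^2.$$

Finally, $q_i\in V_j$ is orthogonal to $c_j-w_j$, so $\langle A(q_j),q_j-q_i\rangle\le\lambda d^2+4\zeta\le2\lambda d^2$. □

We can now bound the dimension of $V$.

**Lemma 3.4.** *For each $d>0$, at most $m$ rounds satisfy $d/2<\|w_j\|\le d$. Consequently, Algorithm 2.1 completes at most $mK$ rounds.*

*Proof.* Suppose that there are $m+1$ such rounds, and relabel them $0,\dots,m$ in order. Put

$$Y=[q_1-q_0,\dots,q_m-q_0],\qquad U=\Big[\frac{w_1}{\|w_1\|},\dots,\frac{w_m}{\|w_m\|}\Big],\qquad N=\frac1dU^{\mathrm T}Y.$$

The columns of $U$ are orthonormal. By (3.6), Lemma 3.1 and (2.1),

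$$\sigma_{2r}(N)^2\le\frac{\sigma_{2r}(Y)^2}{d^2}\le\frac{1920\,m^2\lambda}{\gamma}<\frac1{16}.$$

On the other hand, $\langle w_i,q_j\rangle=0$ for $j<i$. So $N$ is upper triangular, with diagonal entries $\|w_i\|/d\in(1/2,1]$. By (3.5), all its entries have absolute value at most $86$, and thus $\sigma_1(N)\le86m$. It follows that

$$2^{-m}\le\det N\le(86m)^{2r}4^{-(m-2r)},$$

that is, $2^{m/(2r)}\le344m$. But $2^{m/(2r)}\ge(2r)^{16}$ and $m\le33r^2$, which is a contradiction.

At most $K$ intervals of the form $(d/2,d]$ cover $(\varepsilon,2]$. This gives the second claim. □

For the subproblems we need the following standard fact. Suppose that an ellipsoid search on a $k$-dimensional space has radius $\varrho$. Suppose also that there are a point $\bar a$ with $\|\bar a\|\le\varrho$ and a number $0<\omega\le\varrho$ such that every returned normal satisfies

$$\langle g,a-\bar a\rangle\ge\omega\|g\|. \tag{3.9}$$

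Then every ellipsoid contains the ball of radius $\omega$ about $\bar a$. Each cut multiplies the volume by at most $e^{-1/(2k+2)}$ [20]. So the search stops after $O((k+1)^2\log(2\varrho/\omega))$ steps.

**Lemma 3.5.** *If $\dim V=k$, $c\in V^\perp$ and $\|c\|\le8$, then Algorithm 2.2 returns a point satisfying (2.2) after $O((k+1)^2\lambda^{-1}\log^2(1/\eta))$ evaluations of $T$.*

*Proof.* Let $H(x)=A(x)+\lambda(Qx-c)$. By Brouwer's theorem, the map $x\mapsto(I+\lambda Q)^{-1}(S(x)+\lambda c)$ has a fixed point $\bar x$ with $\|\bar x\|\le2$. It is a zero of $H$. Put $\bar a=(I-Q)\bar x$.

Since $S$ is nonexpansive, $\langle A(x)-A(\bar x),x-\bar x\rangle\ge\frac12\|A(x)-A(\bar x)\|^2$. Hence

$$\langle H(x),x-\bar x\rangle\ge\tfrac12\|A(x)-A(\bar x)\|^2+\|\lambda Q(x-\bar x)\|^2\ge\tfrac13\|H(x)\|^2. \tag{3.10}$$

With exact values of $S$, the iteration in step 1 is a contraction of $V^\perp$ with factor $1/(1+\lambda)$. Its fixed point $y(a)$ satisfies $QH(a+y(a))=0$. Both $y(a)$ and the computed iterates have norm at most $2$. After $l$ inexact iterations, the distance to $y(a)$ is at most $2(1+\lambda)^{-l}+\eta/\lambda$, which at the end of step 1 is at most $2\eta/\lambda$. Since $H$ is 3-Lipschitz, $\|QH(x)\|\le6\eta/\lambda$ in step 2. Thus

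$$\|g-H(x)\|\le7\eta/\lambda\le\zeta^2/400.$$

If $\|g\|\le\zeta/2$, then (2.2) holds. Otherwise, $\|g-H(x)\|\le\min\{\|g\|,\|g\|^2\}/100$. Since $\|x-\bar x\|\le8$, (3.10) gives

$$\langle g,a-\bar a\rangle=\langle g,x-\bar x\rangle\ge\Big(\frac{0.99^2}{3}-0.08\Big)\|g\|^2\ge\frac\zeta{10}\|g\|.$$

So (3.9) holds with $\omega=\zeta/10$, and the count follows. □

**Theorem 3.1.** *Let Assumption 3.1 hold. Put $m=\lceil32r\log_2(2r)\rceil$ and $\Lambda=\log(2r/(\gamma\varepsilon))$. Then Algorithm 2.1 returns a point $q$ with $\|q-T(q)\|\le\varepsilon R$ after*

$$O(\gamma^{-1}m^5\Lambda^7)$$

*evaluations of $T$, where the implied constant is absolute. All evaluations are at points of norm at most $12R$, and each may have an error of norm up to $\eta R$.*

*Proof.* Let $R=1/2$. By Lemmas 3.2 and 3.4, there are $O(mK^3)$ calls of $\mathrm{Solve}$, each with $\dim V\le mK$. Since $K$ and $\log(1/\eta)$ are $O(\Lambda)$, Lemma 3.5 gives the count. The evaluation points $a+y$ have norm at most $6$.

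At termination, $e=\|q-S(q)\|\le\lambda\varepsilon+\zeta\le2\lambda\varepsilon$. Write $s=S(q)$. If $T(q)=s$, we are done. Otherwise $T(q)=(1+h)s$ with $\|s\|=1$ and $h>0$. Since $\langle s,s-x^*\rangle\ge1/2$,

$$\|s-x^*\|^2+h\le\|T(q)-x^*\|^2\le\|q-x^*\|^2\le(\|s-x^*\|+e)^2.$$

As $\|s-x^*\|\le3/2$, this gives $h\le4e$. Thus $\|q-T(q)\|\le5e\le\varepsilon/2$. □

We return to (1.1). Large singular values are handled by applying Lemma 3.1 to the inverse map.

**Lemma 3.6.** *Let $\Psi$ be $M'$-Lipschitz and satisfy (2.4). Suppose that $\Psi'$ has at most $r$ singular values above $2$ almost everywhere. Put $\ell=\log(4rM'D_0/\delta)$. Then Algorithm 2.3 returns $u$ with $\|u-u^*\|\le2\delta$ after $O(r^{10}\ell^4)$ evaluations of $\Psi$.*

*Proof.* At termination, $\|u-u^*\|\le\|\Psi(u)\|\le2\delta$. We count the work in three parts.

*The searches.* The total displacement of $y$ is at most $\alpha BD_0\sum_{k\ge0}(1-\alpha/2)^{k/2}\le4BD_0$. Hence $\|\Psi(y)\|\le5BM'D_0$. The strongly monotone map $a\mapsto P\Psi(y+a)$ on $W$ has a zero $\bar a$ with $\|\bar a\|\le\|\Psi(y)\|$, and

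$$\langle P\Psi(y+a),a-\bar a\rangle\ge\|a-\bar a\|^2\ge\|P\Psi(y+a)\|^2/M'^2.$$

So (3.9) holds with $\omega=\delta'/M'^2$. Each search takes $O((\dim W+1)^2\ell)$ evaluations.

*The updates of $y$.* Let $\Delta=\operatorname{dist}(u^*,y+W)$ and $e=\|u-u^*\|\ge\Delta$. By (2.4), $e^2\le\langle g,y-u^*\rangle+\delta'e$. Therefore

$$e^2\le2\langle g,y-u^*\rangle+\delta'^2. \tag{3.11}$$

We claim that $\Delta\le D$ at all times. Enlarging $W$ preserves this. When $y$ is updated, we have $\delta<\|g\|\le BD$, so $\delta'<D/2$. By (3.11), the new value of $\Delta^2$ is

$$\Delta^2-2\alpha\langle g,y-u^*\rangle+\alpha^2\|g\|^2\le(1-\alpha)\Delta^2+\alpha\delta'^2+\alpha^2B^2D^2\le(1-\alpha/2)D^2.$$

This proves the claim. Each update requires $D>\delta/B$, so there are $O(B^2\ell)=O(r^8\ell)$ updates.

*The enlargements of $W$.* The added vectors $g$ are mutually orthogonal. By (3.11), $e\le2M'D+\delta'$, so $\delta<\|g\|\le3M'^2D_0$. At an enlargement we have $D<\|g\|/B$ and $\delta'<\|g\|/(2B)$, and (3.11) gives $e^2\le3\|g\|^2/B$.

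The monotone map $G=\Psi^{-1}-u^*$ has type $(r,1/4)$. Indeed, if $\|\Psi'v\|\le2\|v\|$ and $v'=\Psi'v$, then

$$\langle(\Psi')^{-1}v',v'\rangle\ge\|v\|^2\ge\|v'\|^2/4,$$

and bi-Lipschitz maps preserve null sets.

Suppose that $2r+1$ enlargements, with data $(u_i,g_i)$ for $i=0,\dots,2r$, satisfy $d/2<\|g_i\|\le d$. Put $q_i=\Psi(u_i)$. Then

$$\|q_i-g_i\|\le\frac d{2B},\qquad\|q_i-q_j\|\le2d,\qquad\|G(q_i)\|\le d\sqrt{3/B}.$$

Lemma 3.1, with $k=2r$ and $t=4d^2/\sqrt B$, gives $\sigma_{2r}(Y)^2\le2^{11}r^2d^2/\sqrt B=d^2/16$.

By orthogonality, however, all singular values of $[g_1-g_0,\dots,g_{2r}-g_0]$ exceed $d/2$. This matrix differs from $Y$ by at most $\sqrt{2r}\,d/B\le d/4$ in norm. So $\sigma_{2r}(Y)>d/4$, a contradiction.

Hence $\dim W=O(r\ell)$. In total there are $O(r^8\ell)$ searches, each of cost $O(r^2\ell^3)$. □

**Theorem 3.2.** *Let Assumption 3.2 hold. Put $m=\lceil32r\log_2(2r)\rceil$ and $\Lambda=\log(2rM/(\mu\varepsilon))$. Then a deterministic method finds $x$ with $\|F(x)\|\le\varepsilon\mu R$ using*

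$$O\Big(\frac L\mu\,m^{15}\Lambda^{12}\Big)$$

*evaluations of $F$. If $M=L$, then $O((L/\mu)m^5\Lambda^9)$ evaluations suffice. The implied constants are absolute.*

*Proof.* The resolvent $T=(I+F/\mu)^{-1}$ is nonexpansive [21] and bi-Lipschitz, and it fixes $x^*$. For almost every $x$, we have $T'(x)=(I+J/\mu)^{-1}$ with $J=F'(T(x))$. There is a subspace of codimension at most $r$ on which $\|Jv\|\ge\mu\|v\|$. On this subspace, monotonicity gives

$$\|(I+J/\mu)v\|^2\ge\|v\|^2+\|Jv\|^2/\mu^2\ge2\|v\|^2. \tag{3.12}$$

So at most $r$ singular values of $T'(x)$ exceed $1/\sqrt2$, and Assumption 3.1 holds with $\gamma=1/4$.

By Theorem 3.1, $O(m^5\Lambda^7)$ approximate evaluations of $T$ give a point $q$ with

$$\|F(T(q))\|=\mu\|q-T(q)\|\le\varepsilon\mu R/2.$$

We return an approximation of $T(q)$ with error at most $\varepsilon\mu R/(2M)$. It remains to evaluate $T(x)$ for $\|x\|\le12R$ with error at most $\tau R$, where $\tau\le1$ and $\log(1/\tau)=O(\Lambda)$.

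Let $T_1=(I+F/(2L+\mu))^{-1}$. Then $T(x)$ is the fixed point of

$$u\mapsto T_1\Big(\frac{2Lu+\mu x}{2L+\mu}\Big),$$

which is a contraction with factor $2L/(2L+\mu)$. Starting from $u=x$, it suffices to make $O((L/\mu)\Lambda)$ iterations, each with error at most $\tau R\mu/(6L)$. All arguments $z$ of $T_1$ then lie within $40R$ of $x^*$, so $\|z-T_1(z)\|\le80R$.

The value $T_1(z)$ is the zero of $\Psi(u)=u+F(u)/(2L+\mu)-z$. Lemma 3.6 applies with $y=z$, $D_0=80R$ and $M'=1+M/L$. It gives $T_1(z)$ to the required accuracy with $O(r^{10}\Lambda^4)$ evaluations of $F$. If $M=L$, we use instead the iteration $u\leftarrow z-F(u)/(2L+\mu)$. It contracts by a factor of at most $1/2$, so it needs $O(\Lambda)$ evaluations. Multiplying the counts proves both bounds. □

When Jacobian matrices are available and Lipschitz, regularized Newton steps can replace the inner iterations.

**Theorem 3.3.** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, and let $F'$ be $L_J$-Lipschitz with at most $r$ singular values below $\mu$ at every point. Suppose that $F$ has a zero of norm at most $R$ and that $\|F(0)\|\le\mu R$. Let $m$ be as above and $\Lambda=\log(2r/\varepsilon)$. Then a point $x$ with $\|F(x)\|\le\varepsilon\mu R$ can be found with*

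$$O\big((L_JR/\mu+\Lambda)\,m^5\Lambda^7\big)$$

*steps, each of which evaluates $F$ and $F'$ once and solves one linear system with matrix $F'(u)+\mu I$.*

*Proof.* By (3.12), $T=(I+F/\mu)^{-1}$ satisfies Assumption 3.1 with $\gamma=1/4$. The value $T(x)$ is the zero of $\Phi(u)=F(u)+\mu(u-x)$, and $\|u-T(x)\|\le\|\Phi(u)\|/\mu$. Starting from $u=0$, apply the standard damped Newton step

$$u\leftarrow u-\min\{1,1/\theta\}\,(F'(u)+\mu I)^{-1}\Phi(u),\qquad\theta=L_J\|\Phi(u)\|/\mu^2.$$

We have $\|(F'(u)+\mu I)^{-1}\|\le1/\mu$. By Taylor's formula, the new value of $\theta$ is at most $\theta-1/2$ if $\theta>1$, and at most $\theta^2/2$ otherwise. For $\|x\|\le12R$, the initial value is at most $13L_JR/\mu$. So each evaluation required by Theorem 3.1 takes $O(L_JR/\mu+\Lambda)$ steps.

Use that theorem to get $\|q-T(q)\|\le\varepsilon R/2$. Then, with $x=q$, compute $u$ such that $\|\Phi(u)\|\le\varepsilon\mu R/4$. This gives

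$$\|F(u)\|\le2\|\Phi(u)\|+\mu\|q-T(q)\|\le\varepsilon\mu R.\qquad\square$$

## 4. Examples

We report no numerical experiments. The following examples show what the assumptions allow.

**Example 4.1.** The Hessian matrix of the test function $f$ of [1,2] dominates the Laplacian of a path on $n$ vertices. Let $F=\nabla f+F_1$, where $F_1$ is any continuously differentiable monotone map. Then $F'$ has at most one singular value below $\mu=4\sin^2(\pi/(2n))$. If $F$ has a zero, Theorem 3.1 applies to its resolvent with $r=1$.

**Example 4.2.** The singular directions need not lie in any fixed proper subspace. Let $\phi(t)$ equal $t$ on $[0,1]$, $1$ on $[1,2]$, and $t-1$ on $[2,\infty)$. Put $F_0(x)=\phi(\|x\|)x/\|x\|$, with $F_0(0)=0$. The symmetric matrix $F_0'(x)$ has one eigenvalue in $\{0,1\}$, and all its other eigenvalues lie in $[1/2,1]$. For $1<\|x\|<2$, its kernel is the line through $x$. Thus every direction is singular somewhere.

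Now let $F(x,s)=(F_0(x),h(s))$, where $h$ is strictly increasing, 1-Lipschitz, and vanishes to infinite order at $0$. Assumption 3.2 holds with $r=2$, $\mu=1/2$ and $L=M=1$. The error bound (1.3) fails, and it still fails if $\|F(x)\|$ is replaced by any positive power of it.

**Example 4.3.** Discretizing a Urysohn integral equation gives $F(x)=x-\mathcal K(x)$, where

$$\mathcal K(x)_i=\frac1n\sum_{j=1}^nk_{ij}(x_j).$$

If each $k_{ij}$ is $\beta$-Lipschitz with $\beta\ge1$, then $\mathcal K'$ has Frobenius norm at most $\beta$. So at most $4\beta^2$ of its singular values exceed $1/2$, although their directions depend on $x$. If $F$ is monotone and has a zero, then Assumption 3.2 holds with $r=\lceil4\beta^2\rceil$, $\mu=1/2$, $L=3/2$ and $M=1+\beta$. Theorem 3.2 gives a bound of $\mathrm{poly}(\beta,\log(1/\varepsilon))$ evaluations for every mesh, however degenerate the solution is.

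## 5. Concluding remarks

We have shown that a solvable Lipschitz monotone equation can be solved to relative residual $\varepsilon$ with a number of evaluations that is independent of the dimension and polylogarithmic in $1/\varepsilon$. The one structural requirement is a bound, at each point, on the number of singular values of the Jacobian matrix outside a fixed interval $[\mu,L]$. The guarantee concerns the residual, and does not bound the distance to the solution set.

Several features of the bounds are necessary. The factors $1/\gamma$ and $L/\mu$ are needed already for contractions [7] and for strongly monotone saddle point problems [22]. Every nonexpansive map of $\mathbb R^r$ satisfies the singular value condition of Assumption 3.1, so the lower bound of [7] forces order $\min\{r,1/\varepsilon\}$ evaluations. Monotonicity cannot be dropped, since finding an approximate fixed point of a general Lipschitz map of a square takes order $1/\varepsilon$ evaluations [23].

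We have not optimized the powers of $r$ and $\log(1/\varepsilon)$. Their best values remain open. In particular, we do not know whether Assumption 3.2 permits a global linear rate that is independent of $n$.
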